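# A short proof of two characterizations of the Imprecise Dirichlet-Multinomial Model among mixing predictive systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider immediate prediction, with finitely many categories and observations, by convex mixtures of the sample mean and the vacuous lower prevision whose weights depend only on the sample size. De Cooman, Miranda and Quaeghebeur characterized the Imprecise Dirichlet-Multinomial Model (IDMM) among these mixing systems in two ways: by an equality for iterated lower previsions and, for positive weights on the sample mean, by specificity. We obtain both characterizations from one short argument, which shows that each condition says that certain lines through the origin of the plane coincide. The argument includes the two limiting cases of the IDMM: the vacuous system, and the Haldane system, which is missing from the original statements. We also give direct proofs that the IDMM with positive hyperparameter and the vacuous system are representation insensitive and regularly exchangeable.

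*Key words:* Immediate prediction, lower prevision, exchangeability, representation insensitivity, specificity, Imprecise Dirichlet-Multinomial Model.

*MSC:* 60G25, 60G09, 60A99

## 1 Introduction

Suppose that a subject records the species of the birds that visit her garden, one at a time and up to $N$ in all. After $n$ visits she is offered a reward $f$ that depends on the species of the next bird, and she must decide how much she will pay for it. Two prices suggest themselves: the average that $f$ would have paid so far, and the least that it can pay. If she takes a convex combination of the two, with a weight $\varepsilon_n$ on the average that depends only on $n$, then she uses a *mixing predictive system*. The weights $\varepsilon_n=n/(n+s)$ give the immediate predictions of the Imprecise Dirichlet-Multinomial Model, or IDMM, which goes back to Walley [1] and to Walley and Bernard [2].

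Why should she choose these weights? The main result of De Cooman, Miranda and Quaeghebeur [3, Theorems 10 and 11] (see also the conference version [4]) gives an answer. For $s>0$, the IDMM is regularly exchangeable and representation insensitive. Apart from its limiting cases, it is also singled out among the mixing systems by either of two requirements. The first is an *iteration equality*: her present price for $f$ is her present price for what her price will be after one more observation. The second is Bernard's *specificity* [5]: on learning that the next outcome lies in a set $A$, she may forget the past outcomes outside $A$.

The shortest proof we know of is the one in [3], where the two requirements call for separate calculations. The first leads to a non-linear recursion for the weights. The second involves computing the conditional of a linear-vacuous mixture, an operation studied for a wider class of models by Pelessoni and Vicig [6]. De Cooman, De Bock and Diniz [7] later treated representation insensitivity and specificity far more generally, using sets of desirable gambles and cones of polynomials, and characterized the IDMM's immediate predictions under different hypotheses.

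Here we replace both calculations by one observation. A mixing system sees a gamble only through two numbers, its sum over the sample and its minimum. For each sample size, the price vanishes on a line in the plane of these two numbers. Once a constant has been subtracted from the gamble to make its price zero, *each of the two requirements says that this line does not depend on the sample size*. The direction of the common line is the parameter $s$.

Several ingredients are borrowed. Passing to gambles of price zero is a standard device in Walley's theory [8], and describing the IDMM by the gambles it makes desirable belongs to the approach of [7]. The idea that an observation equal to the current value should leave that value unchanged is known in aggregation theory as self-identity [9]. Our test sample comes from the proof of [3, Theorem 11]. For exchangeability we use, as [3] does, the classical Pólya urn [10]. Our contribution is the reduction of both characterizations, in both directions, to the same statement about lines.

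Section 2 recalls the definitions, and Section 3 states the results. In Section 4 we compare our argument with the original one. The proofs, which use no outside results, are in the Appendix.

## 2 Predictive systems

### 2.1 Predictive lower previsions

The notions in this section are those of [3]. We fix $N\ge2$. (For $N=1$ there is only one mixing system, the vacuous one, and nothing to characterize.)

A *category set* $\mathscr X$ is a finite non-empty set, and a *gamble* is a map $f\colon\mathscr X\to\mathbb R$. We write $I_A$ for the indicator of $A\subseteq\mathscr X$. A sample $\boldsymbol x\in\mathscr X^n$ has a *count vector* $\boldsymbol m$, where $m_z$ is the number of occurrences of $z$. A single observation of $z$ has count vector $\boldsymbol e_z$. The sum of $f$ over the sample is
$$\boldsymbol m\cdot f:=\sum_{z\in\mathscr X}m_zf(z).$$

**Definition 1 (Predictive system)** *A* predictive system *specifies a real number $\underline P^{n+1}_{\mathscr X}(f|\boldsymbol x)$ for every category set $\mathscr X$, every $0\le n\le N-1$, every $\boldsymbol x\in\mathscr X^n$ and every gamble $f$ on $\mathscr X$.*

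This number, the *lower prevision* of $f$, is the subject's supremum buying price for the value of $f$ at the next observation. When it depends on $\boldsymbol x$ only through $\boldsymbol m$, we write $\underline P^{n+1}_{\mathscr X}(f|\boldsymbol m)$.

### 2.2 Regular exchangeability and representation insensitivity

A system is *precise* if each $\underline P^{n+1}_{\mathscr X}(\cdot|\boldsymbol x)$ is the expectation under some mass function $p(\cdot|\boldsymbol x)$ on $\mathscr X$. It then gives a sample $(x_1,\dots,x_n)$ the probability $\prod_{i=1}^{n}p(x_i|x_1,\dots,x_{i-1})$. It is *exchangeable* if reordering a sample of length $N$ never changes its probability.

**Definition 2 (Regular exchangeability)** *A predictive system is* regularly exchangeable *if it is the pointwise infimum of exchangeable precise systems, each of which gives positive probability to all samples of length $N-1$.*

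Such a system is in particular coherent and exchangeable in the sense of [3].

**Definition 3 (Representation insensitivity)** *A predictive system is* representation insensitive *if $\underline P^{n+1}_{\mathscr X}(f|\boldsymbol x)$ is determined by the range $f(\mathscr X)$ and the counts $m^f_r:=\sum_{z\colon f(z)=r}m_z$, $r\in f(\mathscr X)$.*

## 3 Mixing predictive systems

### 3.1 Definition and null lines

Let $\varepsilon_0=0$ and $\varepsilon_1,\dots,\varepsilon_{N-1}\in[0,1]$. Put $c_0:=0$ and $c_n:=\varepsilon_n/n$ for $n\ge1$. The *mixing predictive system* with these weights is given by
$$\underline P^{n+1}_{\mathscr X}(f|\boldsymbol m):=L_n(\boldsymbol m\cdot f,\min f),\qquad\text{where }L_n(u,v):=c_nu+(1-\varepsilon_n)v.\tag{1}$$
This is [3, Eq. (6)]. We call the point $(\boldsymbol m\cdot f,\min f)$ the *summary* of $f$ given $\boldsymbol m$. As $L_n$ is a non-zero linear form on $\mathbb R^2$, its kernel $K_n$ is a line through the origin, which we call the *null line* for sample size $n$.

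For $s\in[0,\infty]$, let $\sigma_s$ be the mixing system with
$$\varepsilon_n=\frac n{n+s},\qquad n=1,\dots,N-1.\tag{2}$$
For $0<s<\infty$ it is an IDMM-*predictive system*. The endpoints are the *vacuous* system $\sigma_\infty$, where these weights are all zero, and the *Haldane* system $\sigma_0$, where they are all one.

### 3.2 Iteration and specificity

**Definition 4 (Iteration equality)** *A mixing system satisfies the* iteration equality *if*
$$\underline P^{n+1}_{\mathscr X}(f|\boldsymbol m)=\underline P^{n+1}_{\mathscr X}\bigl(\underline P^{n+2}_{\mathscr X}(f|\boldsymbol m+\boldsymbol e_\cdot)\,\big|\,\boldsymbol m\bigr)\tag{3}$$
*for all $\mathscr X$, all gambles $f$ on $\mathscr X$ and all count vectors $\boldsymbol m$ with total $0\le n\le N-2$. The inner expression stands for the gamble $z\mapsto\underline P^{n+2}_{\mathscr X}(f|\boldsymbol m+\boldsymbol e_z)$.*

This is [3, Eq. (8)], for all the $n$ at which both sides are defined.

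Next, suppose that the subject learns that the next outcome lies in a proper subset $A$ of $\mathscr X$. Write $f_A$ and $\boldsymbol m_A$ for the restrictions of $f$ and $\boldsymbol m$ to $A$, and assume that $n_A:=\sum_{z\in A}m_z>0$. When $\varepsilon_n>0$, her updated lower prevision $\underline P^{n+1}_{\mathscr X}(f|\boldsymbol m,A)$ is defined by the Generalized Bayes Rule [8, Section 6.4] as the solution $\mu$ of
$$\underline P^{n+1}_{\mathscr X}(I_A[f-\mu]\,|\,\boldsymbol m)=0.\tag{4}$$
There is exactly one solution: by (1), the left-hand side is a strictly decreasing affine function of $\mu$ plus a continuous non-increasing one. Specificity, as formulated in [3, Eq. (12)], requires that
$$\underline P^{n+1}_{\mathscr X}(f|\boldsymbol m,A)=\underline P^{n_A+1}_A(f_A|\boldsymbol m_A).\tag{5}$$
The following wording is equivalent to this when $\varepsilon_1,\dots,\varepsilon_{N-1}>0$, and it makes sense for all weights.

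**Definition 5 (Specificity)** *A mixing system is* specific *if $\mu=\underline P^{n_A+1}_A(f_A|\boldsymbol m_A)$ solves (4), for all $\mathscr X$, all gambles $f$ on $\mathscr X$, all count vectors $\boldsymbol m$ with total $1\le n\le N-1$ and all proper subsets $A$ with $n_A>0$.*

### 3.3 Characterizing the IDMM

**Theorem 1** *For a mixing predictive system, the following statements are equivalent:*

1. *it is $\sigma_s$ for some $s\in[0,\infty]$;*
2. *its null lines $K_1,\dots,K_{N-1}$ coincide;*
3. *it satisfies the iteration equality;*
4. *it is specific.*

**Proposition 2** *Every mixing predictive system is representation insensitive, and $\sigma_s$ is regularly exchangeable for $0<s\le\infty$.*

Together, these give Theorems 10 and 11 of [3], with one necessary correction.

**Corollary 3** *The vacuous system and the IDMM-predictive systems with $0<s<\infty$ are regularly exchangeable and representation insensitive. Among the mixing systems other than the Haldane system:*

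1. *they are exactly the ones that satisfy the iteration equality;*
2. *the IDMM-predictive systems are exactly the ones that have $\varepsilon_1,\dots,\varepsilon_{N-1}>0$ and always satisfy (5).*

*The Haldane system satisfies both (3) and (5). For $N\ge3$ it is not regularly exchangeable, so statements 1 and 2 then also hold among the regularly exchangeable mixing systems.*

The theorems as printed in [3] make no exception for the Haldane system, although the derivation in [3, Section 5.2] does allow $s=0$. The corollary shows that this exception is needed, and that no other is.

## 4 In what sense is the proof simpler?

For the iteration equality, the proof in [3] expands (3) into the recursion
$$\frac{\varepsilon_n}{n}=\frac{\varepsilon_{n+1}}{n+1}\Bigl(1+\frac{\varepsilon_n}{n}\Bigr),$$
sets vanishing weights aside, and solves the recursion by a change of variables. For specificity it starts afresh. It solves the piecewise linear equation (4), subtracts the two sides of (5), factors the resulting rational expression and evaluates it on a test sample.

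In our proof there is no recursion to derive or solve, and no updated lower prevision to compute or compare. One substitution in (1) turns each condition into the statement that a point on one null line lies on another. Sufficiency is then immediate, and a single non-zero point gives necessity for both conditions at once, whatever the weights.

The argument also explains why two such different requirements select the same systems. Conditioning a gamble of price zero brings in observations that pay nothing, and iteration brings in an observation whose payment is priced at nothing. In both cases the only effect is to evaluate the old summary at a new sample size.

The gain in Proposition 2 is more modest. Representation insensitivity is read off from the summary, without first treating the vacuous and Haldane systems. The urns are those of [3], but the parameter $1/s$ lets one argument cover both the IDMM and the vacuous system.

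## 5 Conclusions

For mixing predictive systems, the iteration equality and specificity both express that the null line is the same for all positive sample sizes. The possible common lines correspond to the IDMM-predictive systems and their two limiting cases. The argument relies on the lower prevision being linear in a two-dimensional summary. It therefore does not address the questions about non-mixing systems raised in [3, Section 6]; for that wider setting we refer to [7].

## Appendix: Proofs of main results

We use two properties of mixing systems. They follow from (1), since $L_n(n,1)=1$ and $\boldsymbol m\cdot f\ge n\min f$.

(P1) $\underline P^{n+1}_{\mathscr X}(\lambda f+\alpha|\boldsymbol m)=\lambda\underline P^{n+1}_{\mathscr X}(f|\boldsymbol m)+\alpha$ for all $\lambda\ge0$ and all real $\alpha$;

(P2) $\underline P^{n+1}_{\mathscr X}(f|\boldsymbol m)\ge\min f$.

**Proof of Theorem 1** For $n\ge1$, write $\varepsilon_n=n/(n+s_n)$ with $s_n\in[0,\infty]$. Then $K_n$ is the line $u+s_nv=0$, to be read as $v=0$ if $s_n=\infty$. Different values of $s_n$ give different lines, so statements 1 and 2 are equivalent.

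Consider an instance of (3). By (P1), we may subtract a constant from $f$ so that the left-hand side is zero, which means that the summary $w$ of $f$ given $\boldsymbol m$ lies on $K_n$. Observing $z$ adds $(f(z),0)$ to the summary, so the inner gamble is $L_{n+1}(w)+c_{n+1}f$. By (P1), its lower prevision given $\boldsymbol m$ is $L_{n+1}(w)$. Hence this instance says exactly that
$$\text{the point }w\text{ of }K_n\text{ lies on }K_{n+1}.\tag{6}$$

Consider an instance of specificity. By (P1), we may subtract a constant from $f$ so that $\mu=\underline P^{n_A+1}_A(f_A|\boldsymbol m_A)$ is zero, which means that the summary $w$ of $f_A$ given $\boldsymbol m_A$ lies on $K_{n_A}$. By (P2), $\min f_A\le0$, so extending $f_A$ by zeros changes neither its sum nor its minimum. The left-hand side of (4) is therefore $L_n(w)$. Hence this instance says exactly that
$$\text{the point }w\text{ of }K_{n_A}\text{ lies on }K_n.\tag{7}$$

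If statement 2 holds, then (6) and (7) are always true; for $n=0$ in (6), note that $w=(0,0)$. This gives statements 3 and 4.

Conversely, let $1\le k\le N-2$. Take $A=\{a,b\}$, a sample consisting of $k$ observations of $a$, and $f=I_{\{a\}}-\varepsilon_k$. The summary $w=(k(1-\varepsilon_k),-\varepsilon_k)$ is a non-zero point of $K_k$. Under statement 3, apply (6) on the category set $A$. Under statement 4, apply (7) on $\{a,b,c\}$, with one observation of $c$ added to the sample. Either way $w\in K_{k+1}$, so $K_k=K_{k+1}$. This gives statement 2. □

**Proof of Proposition 2** The sample size $n=\sum_rm^f_r$ and the summary $\bigl(\sum_r r\,m^f_r,\ \min f(\mathscr X)\bigr)$ are determined by $f(\mathscr X)$ and the counts $m^f_r$. So (1) is representation insensitive.

Let $t:=1/s\in[0,\infty)$. Choose a strictly positive mass function $q$ on each category set, and define a precise system by
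$$p(z|\boldsymbol x):=\frac{q(z)+tm_z}{1+tn}>0,$$
where $\boldsymbol x\in\mathscr X^n$ has count vector $\boldsymbol m$. Every sample has positive probability. In the product that gives this probability, the denominators are $1,1+t,1+2t,\dots$, and the successive occurrences of a category $z$ contribute the numerators $q(z),q(z)+t,q(z)+2t,\dots$. Reordering the sample only permutes the numerators, so the system is exchangeable.

On any given $\mathscr X$, the function $q$ can put mass arbitrarily close to one on a minimizer of $f$. Hence
$$\inf_q\sum_{z\in\mathscr X}f(z)p(z|\boldsymbol x)=\frac{\min f+t\,\boldsymbol m\cdot f}{1+tn},$$
and by (1) and (2) this is the lower prevision of $f$ in $\sigma_s$. □

**Proof of Corollary 3** The weights (2) are positive exactly when $s<\infty$, and for positive weights Definition 5 is equivalent to (5). So everything except the last sentence follows from Theorem 1 and Proposition 2.

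On $\{a,b\}$, the Haldane system gives $I_{\{a\}}$ lower prevision one after one observation of $a$. Any precise system that dominates it thus has $p(b|a)=0$. For $N\ge3$, such a system gives probability zero to the samples of length $N-1$ that begin with $a,b$. As noted in [3, Section 4], this rules out regular exchangeability. □

## References

[1] P. Walley, Inferences from multinomial data: learning about a bag of marbles, Journal of the Royal Statistical Society, Series B 58 (1996) 3–57.

[2] P. Walley, J.-M. Bernard, Imprecise probabilistic prediction for categorical data, Tech. Rep. CAF-9901, Université de Paris 8 (1999).

[3] G. de Cooman, E. Miranda, E. Quaeghebeur, Representation insensitivity in immediate prediction under exchangeability, International Journal of Approximate Reasoning 50 (2009) 204–216.

[4] G. de Cooman, E. Miranda, E. Quaeghebeur, Immediate prediction under exchangeability and representation insensitivity, in: Proceedings of the 5th International Symposium on Imprecise Probability: Theories and Applications, Prague, 2007.

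[5] J.-M. Bernard, Bayesian analysis of tree-structured categorized data, Revue Internationale de Systémique 11 (1997) 11–29.

[6] R. Pelessoni, P. Vicig, Conditioning and dilation with coherent nearly-linear models, in: Information Processing and Management of Uncertainty in Knowledge-Based Systems (IPMU 2020), Springer, 2020.

[7] G. de Cooman, J. De Bock, M. A. Diniz, Coherent predictive inference under exchangeability with imprecise probabilities, Journal of Artificial Intelligence Research 52 (2015) 1–95.

[8] P. Walley, Statistical Reasoning with Imprecise Probabilities, Chapman and Hall, London, 1991.

[9] R. R. Yager, A. Rybalov, Noncommutative self-identity aggregation, Fuzzy Sets and Systems 85 (1997) 73–82.

[10] D. Blackwell, J. B. MacQueen, Ferguson distributions via Pólya urn schemes, The Annals of Statistics 1 (1973) 353–355.
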